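# THE PRICE OF INEXACT PLANNING IN DISCOUNTED AND AVERAGE REWARD MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model-based method estimates a Markov Decision Process (MDP) with $S$ states from $n$ samples per state-action pair and then solves the estimate approximately. Known guarantees either multiply the planning error by the horizon $\Gamma=1/(1-\gamma)$, require an almost exact solution, or need many more samples. We show that the worst-case multiplier has exact order $\min\{\Gamma,\,1+S\Gamma/n\}$. For iterative solvers, $S$ can be replaced by the number of iterations times the bit precision.

We then study how many samples are needed for every $\zeta$-optimal policy of a learned model to be $\varepsilon$-optimal in the true MDP, with values normalized to $[0,1]$. For $A$ actions, optimal bias span $H$, failure probability $\delta$ and $\tau=\min\{\Gamma,H/\varepsilon\}$, we prove that
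$$n=O\left(\frac{H\log(SA/\delta)}{\varepsilon^2}+\frac{S\tau\zeta}{\varepsilon}\right)$$
suffices for all $\varepsilon\le1$ and $\zeta\le\varepsilon/2$, under both the discounted and the average reward criterion. For $\zeta\gtrsim\max\{\varepsilon/\tau,\varepsilon^2\}$, the second term is necessary for every model that is built without the reward and predicts the optimal value.

## 1 INTRODUCTION

Model-based Reinforcement Learning separates estimation from planning. One first builds a transition kernel from simulator calls and then passes it to a solver. The returned policy suffers from the statistical error of the kernel and from the error of the solver.

The first error is now known up to constants. The second is less well understood. The solver's mistakes depend on the data, and they may lie in states that the estimated process avoids but the true process visits often. A small planning error can therefore become a large loss. We determine how large this loss can be and how many samples prevent it.

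### 1.1 LITERATURE REVIEW

Our starting point is Theorem 1 of Sapronov & Yudin. They consider the greedy policy of an iterate $V_t$ in a reward-perturbed empirical MDP with optimal value $\hat V_p^*$. With $n=\tilde O(H/\varepsilon^2)$, they bound its loss by $\varepsilon\Gamma+O(\Gamma\|\hat V_p^*-V_t\|_\infty)$. Their accuracy restriction implies $\varepsilon\Gamma<5$ and forces $n\gtrsim S\Gamma^2$. In that regime their proof charges the empirical suboptimality of the policy with a constant coefficient.

Agarwal et al. (2020) avoid polynomial dependence of $n$ on $S$, but charge this suboptimality with coefficient $9\Gamma$. Li et al. (2020) cover all accuracies by perturbing the reward. Zurek & Chen (2023; 2025) obtain the span-based rate and remove the perturbation. Zurek & Chen (2026) obtain the optimal logarithmic factor and matching lower bounds. Their main discounted and span-based average reward theorems assume a normalized planning error of at most $1/n$.

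| Reference | Samples per pair | Admissible planning error $\zeta$ |
|---|---|---|
| Agarwal et al. (2020), $\varepsilon\le\Gamma^{-1/2}$ | $\tilde O(\Gamma/\varepsilon^2)$ | $O(\varepsilon/\Gamma)$ |
| Sapronov & Yudin, $\varepsilon<5/\Gamma$ | $\tilde O(H/\varepsilon^2+S\Gamma^2)$ | $O(\varepsilon)$, from the proof |
| Zurek & Chen (2026), average reward | $O(HL/\varepsilon^2)$ | $1/n$ |
| This paper, all $\varepsilon\le1$ | $O(HL/\varepsilon^2+S\tau\zeta/\varepsilon)$ | any $\zeta\le\varepsilon/2$ |

Table 1: Guarantees for inexact planning in normalized units, with $L=\log(12SA/\delta)$.

The logarithm in our statistical term is not new, and our proof of that term uses the absorbing MDPs of Agarwal et al. (2020). Monotonicity in those MDPs is also central to Zurek & Chen (2026). Our contribution is the dependence on the planning error and the corresponding lower bounds.

Requiring accuracy for all policies or all rewards at once costs a factor $S$ in the leading $\varepsilon^{-2}$ term (Yin & Wang, 2021; Jin et al., 2020). Our requirement is weaker, and its cost is additive. This resembles the rate $d/\varepsilon+1/\varepsilon^2$ for arbitrary empirical risk minimizers in convex optimization (Feldman, 2016; Carmon et al., 2024). Like Feldman's construction, our lower bounds hide the error on unobserved outcomes.

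### 1.2 PROBLEM SETUP

The MDP has $S$ states, $A$ actions, an unknown kernel $P$ with rows $P_{sa}$, and a known reward $r(s,a)\in[0,1]$. Policies are stationary and may be randomized. A subscript $\pi$ denotes averaging over $a\sim\pi(\cdot|s)$. For $\gamma<1$ put
$$\Gamma=\frac1{1-\gamma},\qquad G_\pi=(I-\gamma P_\pi)^{-1},\qquad V^\pi=G_\pi r_\pi,\qquad V^*=\max_\pi V^\pi.$$
The matrix $G_\pi$ is nonnegative with row sums $\Gamma$. The normalized value is $v^\pi=V^\pi/\Gamma$. For $\gamma=1$ we set $\Gamma=\infty$ and let $v^\pi$ be the average reward $\rho^\pi$.

Functions of vectors and inequalities between vectors are componentwise. We write $\mathrm{sp}(x)=\max x-\min x$ and $\mathrm{avg}(x)=S^{-1}\sum_sx(s)$. Throughout, $\delta\in(0,1)$ and $L=\log(12SA/\delta)$.

We assume that the MDP is weakly communicating. Its optimal gain $\rho^*$ is then constant. The optimal bias $h^*=\lim_{\gamma\uparrow1}(V^*-\Gamma\rho^*)$ satisfies $\rho^*+h^*(s)=\max_a[r(s,a)+P_{sa}h^*]$ (Puterman, 2014). Let $H\ge\max\{1,\mathrm{sp}(h^*)\}$.

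The vectors $\Gamma\rho^*+h^*-\max h^*$ and $\Gamma\rho^*+h^*-\min h^*$ are a subsolution and a supersolution of the discounted Bellman equation. Hence
$$\|v^*-\rho^*\|_\infty\le H/\Gamma,\qquad \mathrm{sp}(V^*)\le2H.\tag{1}$$

## 2 MAIN RESULT

We draw $n$ independent next states from every pair and let $\hat P$ be the empirical kernel. Hats refer to the empirical MDP, whose Bellman optimality operator is $\hat T$. The *planning error* of a policy is the vector
$$w^\pi=\hat V^*-\hat V^\pi\ge0.$$

We use three lemmas. In the first two, $p$ is a distribution on $S$ points and $\hat p$ is the empirical distribution of $n$ independent draws from it.

**Lemma 1 (ordered families).** *Let $\mathcal F$ be a fixed family of functions with values in $[-b,b]$, any two of which are pointwise comparable. Fix $x\ge1$ and $0<\theta\le1/b$. With probability at least $1-8e^{-x}$,*
$$|(\hat p-p)f|\le\theta\,p(f^2)+\frac{72x}{\theta n}\qquad\text{for all }f\in\mathcal F.$$

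**Lemma 2 (Agrawal, 2020).** *For $0\le t<n$, $\ \mathbb E\exp\big(t\,\mathrm{KL}(\hat p\|p)\big)\le(1-t/n)^{-(S-1)}$.*

The third lemma compares accumulated nonnegative costs multiplicatively. It is a change-of-measure argument in the spirit of small-loss bounds (Foster & Krishnamurthy, 2021). Define
$$K(\kappa)=1+4\max\{\sqrt\kappa,\kappa\}.$$

**Lemma 3 (transfer of costs).** *Let $M,k>0$ and $0\le w\le M$, and suppose that $c=w-\gamma\hat P_\pi w\ge0$. Put $\lambda=\min\{1,\sqrt{\Gamma k}\}$ and $f=\lambda w/M$. If*
$$P_{sa}e^{-f}\ge\exp(-\hat P_{sa}f-k)\qquad\text{for all }(s,a),\tag{2}$$
*then $G_\pi c\le K(\Gamma k)\,M$.*

> **Algorithm 1** Model-Based Planning with an Inexact Solver
>
> **Input:** sample size $n$, planning discount $\gamma_0<1$, a solver
>
> 1. Draw $n$ next states from every pair and form $\hat P$.
> 2. Run the solver on $(\hat P,r,\gamma_0)$ and stop it at any time.
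> 3. Return its policy $\pi$.

A *$B$-bit solver* accesses the data only through adaptively chosen yes/no questions. Each question concerns the samples drawn at one state, and at most $B$ questions concern any given state. For example, consider any method that evaluates $\hat T$ at most $T$ times, with $b$ bits per coordinate, and then returns a greedy policy. It is a $B$-bit solver with $B=Tb+\lceil\log_2A\rceil$. This covers finite-precision value iteration and its accelerated variants.

**Theorem 1.** *Let $\gamma_0=\gamma<1$, $n\ge1$ and*
$$\mathcal E_n=170\,\Gamma\sqrt{\frac{HL}{n}}+4700\,\frac{\Gamma^2L}{n}.$$
*With probability at least $1-\delta$, we have $\|\hat V^*-V^*\|_\infty\le\mathcal E_n$ and the following statements hold.*

*(a) Simultaneously for all policies $\pi$,*
$$\|V^*-V^\pi\|_\infty\le\mathcal E_n+\min\left\{\Gamma,\ K\left(\frac{2\Gamma(S+L)}n\right)\right\}\|w^\pi\|_\infty.$$

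*(b) Let $\kappa_1=1100(2+\log S)^2L\,S\Gamma/n$. Simultaneously for all policies $\pi$,*
$$\|V^*-V^\pi\|_\infty\le\mathcal E_n+2\|w^\pi\|_\infty+\kappa_1\,\mathrm{avg}(w^\pi),$$
$$\mathrm{avg}(V^*-V^\pi)\le\mathcal E_n+(6+\kappa_1)\,\mathrm{avg}(w^\pi).$$

*(c) For every vector $V$ and every policy $\pi$ that is greedy for $V$ in the empirical MDP,*
$$\|V^*-V^\pi\|_\infty\le\mathcal E_n+\gamma\Gamma\,\mathrm{sp}(\hat V^*-V),\qquad\|w^\pi\|_\infty\le\Gamma\,\mathrm{sp}(\hat TV-V).$$

*(d) If $\pi$ is the output of a $B$-bit solver chosen before sampling, then*
$$\|V^*-V^\pi\|_\infty\le\mathcal E_n+K\left(\frac{\Gamma(B+L+8\log(2n))}n\right)\left(\|w^\pi\|_\infty+\frac1n\right).$$

Part (c) recovers the bound of Sapronov & Yudin up to constants, without perturbation and without their condition relating the accuracy to $S$. The other parts go further.

- In (a), the bound is informative only if $\mathcal E_n<\Gamma$, and then the coefficient has order $\min\{\Gamma,1+S\Gamma/n\}$. It is constant from $n\asymp S\Gamma$ on, rather than $S\Gamma^2$, and it tends to one.
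- In (b), only the mean planning error is amplified. The second inequality applies to solvers that control only the value from a uniform initial state.
- In (d), suppose that $B=\tilde O(\Gamma)$, $n\ge HL/\varepsilon^2$ and $\varepsilon\Gamma\le\sqrt H$. The coefficient is then polylogarithmic, however large $S$ is. Up to logarithms, the method may stop at Bellman residual $\varepsilon$ instead of $\varepsilon/\Gamma$.

Shortening the planning horizon, as in the reduction of Wang et al. (2022), covers every accuracy and the average reward criterion. For a model $(\tilde P,r,\tilde\gamma)$ with normalized values $\tilde v$, consider two properties:

**(R1)** $\|\tilde v^*-v^*\|_\infty\le\varepsilon$.

**(R2)** Every policy with $\|\tilde v^*-\tilde v^\pi\|_\infty\le\zeta$ satisfies $\|v^*-v^\pi\|_\infty\le\varepsilon$.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds. Let $\gamma\in(0,1]$, $\varepsilon\in(0,1]$, $0\le\zeta\le\varepsilon/2$ and $\tau=\min\{\Gamma,H/\varepsilon\}$. Choose $1/(1-\gamma_0)=\min\{\Gamma,16H/\varepsilon\}$. If*
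$$n\ge C\left(\frac{HL}{\varepsilon^2}+\frac{S\tau\zeta}{\varepsilon}\right),\tag{3}$$
*then $(\hat P,r,\gamma_0)$ satisfies (R1) and (R2) with probability at least $1-\delta$. If $\zeta\le\varepsilon/(32\tau)$, the second term of (3) can be omitted.*

## 3 LOWER BOUNDS

### 3.1 THE EMPIRICAL MODEL

**Theorem 2.** *Let $\gamma\in[1/2,1)$ and $A\ge2$, and let $N$ be an integer with $256\le N<S$. In each case below there is a weakly communicating MDP with $h^*=0$ in which the conclusion holds with probability at least $1/2$.*

*(i) Let $p=\min\{1,N/(8n)\}$ and suppose that $p\Gamma\ge1$. An $N$-bit solver returns a policy with*
$$\|w^\pi\|_\infty\le\frac2p,\qquad\mathrm{avg}(w^\pi)\le\frac{16n}S,\qquad V^*-V^\pi\ge\frac\Gamma{24}\ \text{ at every state.}$$

*(ii) Let $p=\min\{1,\sqrt{N/(n\Gamma)}\}$ and suppose that $n\ge\Gamma$ and $p\Gamma\ge20$. Some vector $V$ has $\Gamma\,\mathrm{sp}(\hat TV-V)\le16/p$, while each of its greedy policies has $\|V^*-V^\pi\|_\infty\ge\Gamma/67$.*

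These losses exceed $2\mathcal E_n$ (with $H=1$) once $n$ is a large enough multiple of $\Gamma L$, so the statistical term cannot absorb them. By (i) with $N=S-1$, the coefficient in Theorem 1(a) is optimal up to a constant, and $\kappa_1$ is optimal up to logarithms. When $p\Gamma<1$, the coefficient in (a) is already constant. Taking $N=B$ shows that the term $\Gamma B/n$ in (d) is needed for $256\le B<\min\{S,n\}$.

By (ii), a stopping rule based on the Bellman residual also needs $n\gtrsim S\Gamma$ to be free of amplification for arbitrary solvers.

### 3.2 ARBITRARY MODELS

One might hope to avoid the second term of (3) by smoothing the kernel or changing the discount. A *model learner* queries the simulator without seeing $r$. It outputs any kernel $\tilde P$ on the same states and actions, together with any $\tilde\gamma\in(0,1]$.

We call a learner *reliable* if, for each fixed weakly communicating $(P,r)$ with $\mathrm{sp}(h^*)\le H$, properties (R1) and (R2) hold with probability at least $1-\delta$. No uniformity over rewards is required. Corollary 1 gives a reliable learner.

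**Theorem 3.** *Let $S\ge16$, $A\ge2$, $\gamma\in[1/2,1]$, $\delta\le1/4$, $\zeta\le\varepsilon\le1$ and $\tau=\min\{\Gamma,H/\varepsilon\}$. Every reliable learner satisfies the following, with an absolute constant $c>0$.*

*(i) If it draws $n$ samples per pair and $\zeta\ge60\max\{\varepsilon/\tau,\varepsilon^2\}$, then $n\ge S\tau\zeta/(1200\,\varepsilon)$.*

*(ii) If it samples adaptively and $\zeta\ge60\max\{(\varepsilon/\tau)\log_2S,\varepsilon^2\}$, then its worst-case expected total number of samples is at least $cS^2A\tau\zeta/\varepsilon$.*

*(iii) If it draws $n$ samples per pair, $2\le H\le\Gamma$ and $45\varepsilon\le\min\{1,H/\log_2S\}$, then $n\ge cHL/\varepsilon^2$.*

Part (iii) is a variant of the lower bounds of Zurek & Chen (2026), included to cover our parameter range. Under the conditions of (i) and (iii), and for $\zeta\le\varepsilon/2$, the minimax sample size per pair is therefore
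$$\Theta\left(\frac{HL}{\varepsilon^2}+\frac{S\tau\zeta}{\varepsilon}\right).$$
For the average reward criterion and $\zeta=\varepsilon/2$, this is $\Theta(HL/\varepsilon^2+SH/\varepsilon)$.

When $\tau\varepsilon=O(1)$, which includes the whole accuracy range of Sapronov & Yudin, there is a threshold at $\zeta\asymp\varepsilon/\tau$. Changing $\zeta$ there by a constant factor changes the required dependence on $S$ from logarithmic to linear.

## 4 CONCLUSION

In the worst case, planning error in the empirical MDP is amplified by a factor of order $\min\{\Gamma,1+S\Gamma/n\}$. Tolerating a planning error $\zeta$ costs an additional $S\tau\zeta/\varepsilon$ samples per pair, and in the range of Theorem 3 no reliable model learner avoids this cost.

Two gaps remain. For arbitrary learners we do not determine the complexity when $\varepsilon/(32\tau)<\zeta<60\max\{\varepsilon/\tau,\varepsilon^2\}$. The ratio of these endpoints is bounded if $\varepsilon\Gamma$ or $H$ is bounded. For the Bellman residual, our bounds on the amplification are of orders $\sqrt{S\Gamma/n}$ and $S\Gamma/n$, both capped at $\Gamma$. They give the same threshold but not the same rate.

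## REFERENCES

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10), 2020.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6), 2002.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

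C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.

M. L. Puterman. *Markov Decision Processes*. Wiley, 2014.

Y. Sapronov and N. Yudin. Optimal approximation of average reward Markov decision processes.

S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16, 1994.

J. Wang, M. Wang, and L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.

M. Yin and Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029, 2021.

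M. Zurek and Y. Chen. Span-based optimal sample complexity for average reward MDPs. arXiv:2311.13469, 2023.

M. Zurek and Y. Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. *ALT*, 2025.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A PROOFS

### A.1 PROOF OF LEMMA 1

By scaling, take $b=1$. Suppose first that the functions are nonnegative. Adding the zero function and taking the closure preserves the ordering. The compact ordered family $\mathcal F_\sigma=\{f\in\mathcal F:p(f^2)\le\sigma^2\}$ then has a largest element $F$.

Fix a sign and put $Z_\sigma=\sup_{f\in\mathcal F_\sigma}\pm(\hat p-p)f$. Let $Y_i$ be the samples and $t(f)=\sum_if(Y_i)^2$. Comparable nonnegative functions satisfy
$$\sum_i(f-f')(Y_i)^2\le|t(f)-t(f')|.$$
Let $g_i$ be independent standard Gaussians. Given the samples, the increments of $\sum_ig_if(Y_i)$ thus have variances no larger than those of a Brownian motion at the times $t(f)$. The Sudakov–Fernique inequality bounds the expected supremum by $\sqrt{2t(F)/\pi}$. Symmetrization and the Rademacher–Gaussian comparison (Ledoux & Talagrand, 1991) give
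$$\mathbb EZ_\sigma\le\frac2n\sqrt{\frac\pi2}\ \mathbb E\sqrt{\frac{2t(F)}\pi}\le\frac{2\sigma}{\sqrt n}.$$

The centered functions are bounded by one and have variance at most $\sigma^2$. By the inequality of Bousquet (2002), with probability at least $1-e^{-y}$,
$$Z_\sigma\le\mathbb EZ_\sigma+\sqrt{\frac{2y(\sigma^2+2\mathbb EZ_\sigma)}n}+\frac y{3n}\le2\mathbb EZ_\sigma+\sigma\sqrt{\frac{2y}n}+\frac{4y}{3n}.$$
For $y\ge1$ this is at most $5.5\,\sigma\sqrt{y/n}+4y/(3n)$.

Take $\sigma_j^2=36jx/(\theta^2n)$ and $y=jx$. Since $\theta\le1$, we get $Z_{\sigma_j}\le\theta\sigma_j^2$ for both signs and all $j\ge1$, except with probability $2\sum_je^{-jx}\le4e^{-x}$. If $\sigma_{j-1}^2\le p(f^2)\le\sigma_j^2$, it follows that
$$|(\hat p-p)f|\le\theta\,p(f^2)+\frac{36x}{\theta n}.$$
For a signed family, apply this to the positive parts and to the negative parts, which are both ordered families, and add the two bounds. ∎

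### A.2 PROOF OF LEMMA 3

Apply (2) and then Jensen's inequality with weights $1-\gamma$ and $\gamma\pi(a|s)$:
$$1-\gamma+\gamma P_\pi e^{-f}\ge e^{-\gamma\hat P_\pi f-k}=e^{-f}e^{\lambda c/M-k}\ge e^{-f}+\frac{\lambda e^{-\lambda}}Mc-k.$$
The last step uses $e^u\ge1+u$, $c\ge0$ and $e^{-\lambda}\le e^{-f}\le1$. With $\phi=1-e^{-f}$, this reads
$$\frac{\lambda e^{-\lambda}}Mc\le(I-\gamma P_\pi)\phi+k.$$
Multiply by $G_\pi$ and use $\phi\le1-e^{-\lambda}$. Since $\lambda\le1$,
$$\frac{G_\pi c}M\le\frac{e^\lambda-1+\Gamma ke^\lambda}\lambda\le1+\lambda+\frac{3\Gamma k}\lambda\le K(\Gamma k).\qquad∎$$

### A.3 PROOF OF THEOREM 1

Define
$$\Delta(s,a)=\hat V^*(s)-r(s,a)-\gamma\hat P_{sa}\hat V^*\ge0,\qquad\xi(s,a)=(\hat P_{sa}-P_{sa})\hat V^*.$$
For every policy, the Bellman equations give
$$\Delta_\pi=w^\pi-\gamma\hat P_\pi w^\pi,\qquad\hat V^*-V^\pi=G_\pi\Delta_\pi+\gamma G_\pi\xi_\pi.\tag{4}$$
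Let $X=\sup_\pi\|G_\pi|\xi|_\pi\|_\infty$. Applying (4) to a truly optimal policy gives $\hat V^*-V^*\ge-X$. An empirically optimal policy has $\Delta_\pi=0$, which gives $\hat V^*-V^*\le X$. Therefore
$$\|\hat V^*-V^*\|_\infty\le X,\qquad0\le V^*-V^\pi\le2X+G_\pi\Delta_\pi.\tag{5}$$
We first show that $2X\le\mathcal E_n$, and then bound $G_\pi\Delta_\pi$ in four ways.

**The statistical term.** For a state $s$ and $u\in[0,\Gamma]$, let $\hat V^{s,u}$ be the fixed point of the operator that equals $u$ at $s$ and equals $\hat T$ elsewhere. This vector lies in $[0,\Gamma]^S$ and does not depend on the samples drawn at $s$. It equals $\hat V^*$ when $u=\hat V^*(s)$. Monotonicity of the operator gives
$$\hat V^{s,u}\le\hat V^{s,u'}\le\hat V^{s,u}+(u'-u)\qquad\text{for }u\le u'.\tag{6}$$
So $\{\hat V^{s,u}-u\}_u$ is an ordered family bounded by $\Gamma$.

Condition on the samples at the other states and apply Lemma 1 with $x=L$ and $\theta=\min\{1/(16\Gamma),\sqrt{12L/(Hn)}\}$. Except with probability $8SAe^{-L}$, all pairs satisfy
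$$|\xi(s,a)|\le\theta P_{sa}\big[(\hat V^*-\hat V^*(s))^2\big]+\frac{72L}{\theta n}.\tag{7}$$

Put $\hat H=\mathrm{sp}(\hat V^*)$ and $g=\max\hat V^*-\hat V^*\in[0,\hat H]^S$. Since $\hat V^*(s)\ge\gamma\hat P_{sa}\hat V^*\ge\hat P_{sa}\hat V^*-1$, we have $g(s)-P_{sa}g\le1+|\xi(s,a)|$. Consequently
$$\begin{aligned}P_{sa}[(g-g(s))^2]&=P_{sa}(g^2)-g(s)^2+2g(s)\big(g(s)-P_{sa}g\big)\\&\le P_{sa}(g^2)-g(s)^2+2\hat H(1+|\xi(s,a)|).\end{aligned}$$
Moreover,
$$G_\pi\big(P_\pi(g^2)-g^2\big)=-g^2+(1-\gamma)G_\pi P_\pi(g^2)\le\hat H^2\le\Gamma\hat H.$$
Average (7) over $\pi$, multiply by $G_\pi$, and take the supremum over $\pi$. By (1) and (5), $\hat H\le\min\{\Gamma,2H+2X\}$, so
$$X\le\theta(3\Gamma\hat H+2\hat HX)+\frac{72\Gamma L}{\theta n}\le6\theta\Gamma H+8\theta\Gamma X+\frac{72\Gamma L}{\theta n}.$$
Since $8\theta\Gamma\le1/2$,
$$X\le12\theta\Gamma H+\frac{144\Gamma L}{\theta n}\le84\,\Gamma\sqrt{\frac{HL}n}+2304\,\frac{\Gamma^2L}n\le\frac{\mathcal E_n}2.$$

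In what follows write $w=w^\pi$. If $w=0$, then $\Delta_\pi=0$ and (5) suffices, so we assume $w\ne0$.

**Part (a).** By (4), $\Delta_\pi\le w$, which gives the coefficient $\Gamma$.

For the other coefficient, use Lemma 2 with $t=n/2$ and Markov's inequality. Except with probability $SAe^{-L}$, all pairs satisfy $\mathrm{KL}(\hat P_{sa}\|P_{sa})\le k:=2(S+L)/n$. For every $f$, Jensen's inequality then gives
$$P_{sa}e^{-f}\ge\sum_{y:\hat P_{sa}(y)>0}\hat P_{sa}(y)\frac{P_{sa}(y)}{\hat P_{sa}(y)}e^{-f(y)}\ge e^{-\hat P_{sa}f-k}.$$
Apply Lemma 3 with $c=\Delta_\pi$ and $M=\|w\|_\infty$.

**Part (b).** Let $m=2+\log S$, $\alpha=1-1/m\ge1/2$ and $\eta=2L/n$. For a row $p=P_{sa}$, let $D=\{y:p(y)<100m^2\eta\}$. Bernstein's inequality gives
$$|\hat p(E)-p(E)|\le\sqrt{2p(E)\eta}+\eta$$
for $E=D$ and for all singletons, in all rows, except with probability $2SA(S+1)e^{-2L}\le SAe^{-L}$.

For $y\notin D$, define $z_y$ by $\hat p(y)(1+z_y)=p(y)-5m\eta$. For these $y$,
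$$|p(y)-\hat p(y)|+5m\eta\le2\sqrt{p(y)\eta}\le\frac{p(y)}{5m}.$$
Hence $\hat p(y)\ge0.9\,p(y)$, $|z_y|\le1/m$ and $\hat p(y)z_y^2\le5\eta$. Using $(1+z)^m\le1+mz+m^2z^2$ for $|z|\le1/m$, we obtain
$$\hat p(y)(1+z_y)^m\le\hat p(y)+m\big(p(y)-\hat p(y)\big).$$
Summing over $y\notin D$ gives
$$\begin{aligned}\sum_{y\notin D}\hat p(y)(1+z_y)^m&\le1-p(D)+(m-1)\big(\hat p(D)-p(D)\big)\\&\le1-p(D)+m\sqrt{2p(D)\eta}+m\eta\ \le\ 1+m^2\eta.\end{aligned}$$

By homogeneity, scale $w$ and $\Delta_\pi$ so that $\|w\|_\infty=1$, and put $f=w^\alpha$. Hölder's inequality with exponents $m$ and $1/\alpha$ yields
$$\begin{aligned}pf&\le\sum_{y\notin D}\hat p(y)(1+z_y)f(y)+100m^2\eta\|f\|_1\\&\le(1+m\eta)(\hat pw)^\alpha+100m^2\eta\|f\|_1\ \le\ (\hat pw)^\alpha+\beta,\end{aligned}$$
where $\beta=101m^2\eta\|f\|_1$. The function $t^\alpha$ is concave, vanishes at zero, and has derivative at least $1/2$ on $(0,1]$. Therefore
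$$\gamma P_\pi f\le(\gamma\hat P_\pi w)^\alpha+\beta=(w-\Delta_\pi)^\alpha+\beta\le f-\tfrac12\Delta_\pi+\beta.$$
It follows that $G_\pi\Delta_\pi\le2f+2\Gamma\beta$.

Finally, $\|f\|_\infty=1$, and $\|f\|_1\le S^{1/m}\|w\|_1^\alpha\le e\|w\|_1$ because $\|w\|_1\ge1$. Since $404e<1100$, we have $2\Gamma\beta\le\kappa_1\mathrm{avg}(w)$. Taking the maximum and the mean over states proves the two inequalities.

**Part (c).** This is the classical greedy argument (Singh & Yee, 1994). If $a$ is greedy for $V$ at $s$ and $a^*$ is empirically optimal there, then
$$\Delta(s,a)\le\gamma(\hat P_{sa^*}-\hat P_{sa})(\hat V^*-V)\le\gamma\,\mathrm{sp}(\hat V^*-V).$$
Together with (5), this gives the first bound. For the second, subtract $\hat V^\pi-V\ge\Gamma\min(\hat TV-V)$ from $\hat V^*-V\le\Gamma\max(\hat TV-V)$.

**Part (d).** We use a description-length argument, as in Dwork et al. (2015), one state at a time. Assume $n\ge\Gamma$, since otherwise $\mathcal E_n\ge\Gamma$. Set $k=(B+L+8\log(2n))/n$ and take $\lambda$ as in Lemma 3. Let $M$ be the least positive multiple of $1/n$ with $M\ge\|w\|_\infty$. It has at most $n^2$ possible values.

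Fix $s$, and condition on the solver's randomness and on the samples at all other states. The output is determined by at most $B$ answers about $s$. It therefore belongs to a fixed list of at most $2^B$ policies.

For each policy in this list, define $\hat V^{\pi,s,u}$ in the same way as $\hat V^{s,u}$, using the evaluation operator of $\pi$. It also satisfies (6), and
$$w=\hat V^{s,u}-\hat V^{\pi,s,u'}\qquad\text{for }u=\hat V^*(s),\quad u'=\hat V^\pi(s).$$
Rounding $u$ and $u'$ down to multiples of $n^{-2}$ changes this vector by at most $n^{-2}$. Each rounded parameter has at most $2n^3$ values. Thus $f=\lambda w/M$ is within $1/n$, in the maximum norm, of one of at most $2^{B+2}n^8$ functions that do not depend on the samples at $s$.

For a fixed function $g$, we have $\mathbb Ee^{-n\hat P_{sa}g}=(P_{sa}e^{-g})^n$. Markov's inequality gives
$$-\hat P_{sa}g\le\log P_{sa}e^{-g}+x/n$$
except with probability $e^{-x}$. Take $x=L+\log(2^{B+2}n^8)$ and a union bound. Passing from $g$ to $f$ costs $2/n$, and $(x+2)/n\le k$. Hence (2) holds except with probability $SAe^{-L}$, and Lemma 3 proves (d).

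The total failure probability is at most $11SAe^{-L}\le\delta$. ∎

### A.4 PROOF OF COROLLARY 1

Let $\Gamma_0=1/(1-\gamma_0)\le16\tau$, and let $v_0$ denote true normalized values at discount $\gamma_0$.

Suppose that $\gamma_0<\gamma$. Then $v^\pi=R_\pi v_0^\pi$ for the stochastic matrix
$$R_\pi=\frac{1-\gamma}{1-\gamma_0}\big(I+(\gamma-\gamma_0)P_\pi G_\pi\big).$$
When $\gamma=1$, the same identity holds with $R_\pi$ the Cesàro limit of the powers of $P_\pi$. By (1), $|v^*(s)-v_0^*(s')|\le2H/\Gamma_0=\varepsilon/8$ for all $s,s'$. Thus
$$\|v^*-v_0^*\|_\infty\le\varepsilon/8,\qquad\|v^*-v^\pi\|_\infty\le\varepsilon/8+\|v_0^*-v_0^\pi\|_\infty.$$
Both inequalities are trivial if $\gamma_0=\gamma$.

Apply Theorem 1 at discount $\gamma_0$. If $n\ge CHL/\varepsilon^2$ with $C$ large, then $\mathcal E_n/\Gamma_0\le\varepsilon/8$. This proves (R1). By part (a), a policy with normalized planning error at most $\zeta$ loses at most
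$$\varepsilon/4+\min\{\Gamma_0,K(\kappa)\}\,\zeta,\qquad\kappa=2\Gamma_0(S+L)/n.$$
If $\zeta\le\varepsilon/(32\tau)$, then $\Gamma_0\zeta\le\varepsilon/2$ and (R2) follows.

In general, (3) gives $\kappa\zeta\le48\varepsilon/C$, and hence $\sqrt\kappa\,\zeta\le\varepsilon\sqrt{24/C}$. For large $C$ we get $K(\kappa)\zeta\le3\varepsilon/4$, which proves (R2). ∎

### A.5 PROOF OF THEOREM 2

Both MDPs have one *gate* and $k$ *pockets*. Any remaining states move to the gate. Under every action, the gate moves to a uniform pocket with probability $p$ and otherwise stays.

Action 2 at a pocket has reward zero. It returns to the gate with probability $p$ and otherwise stays. All other rewards equal one, so $V^*=\hat V^*=\Gamma$ and $h^*=0$.

Let $\hat p_y$ be the empirical return frequency of action 2 at pocket $y$. Let $U$ be the set of pockets that satisfy $\hat p_y\ge p/2$ and were never observed from action 1 at the gate. A union bound and Chebyshev's inequality give
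$$\Pr(y\notin U)\le\frac{np}k+\frac{4(1-p)}{np}.\tag{8}$$

**(i)** Take $k=\min\{N,8n\}$, so that $p=k/(8n)$. Give all pocket actions the transitions of action 2. The first term of (8) equals $1/8$. The second is zero if $p=1$, and otherwise is at most $32/N\le1/8$. By Markov's inequality, $|U|\ge k/2$ with probability at least $1/2$.

Let $\pi$ play action 2 on $U$ and action 1 elsewhere. Finding $\pi$ takes $k$ bits from the gate and one bit from each pocket.

Under $\hat P_\pi$, the set $U$ cannot be entered from outside. Hence $w^\pi=0$ outside $U$, and $w^\pi(y)=1/(1-\gamma+\gamma\hat p_y)\le2/p$ on $U$. In particular, $\|w^\pi\|_1\le2k/p=16n$.

Note that $1-\gamma\le p\le2\gamma p$. Under $P_\pi$, starting from the gate, the normalized discounted occupancy of the pockets is $\gamma p/(1-\gamma+2\gamma p)\ge1/4$. The pockets share it equally, so the loss at the gate is at least $\Gamma/8$. From any other state, the expected discount on first reaching the gate is at least $1/3$. The loss is therefore at least $\Gamma/24$ everywhere.

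**(ii)** Take $k=N$, and make every pocket action other than 2 a self-loop. Now (8) is at most $5/(p\Gamma)$. With probability at least $1/2$, the fraction $q$ of pockets outside $U$ satisfies $q\le10/(p\Gamma)\le1/2$.

Set $V=\Gamma$ outside $U$. On $U$ set $V(y)=\Gamma-b_y$, where $b_y=1/(\gamma^2\hat p_y)\le8/p$.

At $y\in U$, the empirical backup of a self-loop is $\Gamma-\gamma b_y$, and that of action 2 is $\Gamma-\gamma b_y+(1-\gamma)/\gamma$. So action 2 is the unique greedy action, and the residual is $(1-\gamma)(b_y+1/\gamma)\le16/(p\Gamma)$. Outside $U$ the residual is zero, and the greedy pocket actions are self-loops.

For a greedy policy started at the gate, let $g,u,z$ be the true normalized occupancies of the gate, of $U$, and of the other pockets. The flow equations give
$$u=\frac{\gamma p(1-q)g}{1-\gamma+\gamma p}\ge\frac g6,\qquad z=\gamma\Gamma pqg\le10g.$$
Thus $1=g+u+z\le67u$, and the loss at the gate is $\Gamma u\ge\Gamma/67$. ∎

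### A.6 PROOF OF THEOREM 3

**Construction for (i) and (ii).** Put
$$\ell=\max\{1,\tau\varepsilon\}\le\min\{H,\Gamma\},\qquad k=\lfloor S/4\rfloor\ge S/5,\qquad p=\frac{60\varepsilon}{\tau\zeta}.$$
Take $d=0$ for (i) and $d=\lfloor\log_2(S/4)\rfloor$ for (ii). The hypotheses give $p\max\{\ell,d\}\le1$.

The states are the nodes of a complete binary tree of depth $d$, a set of $2k$ pockets, and unused states that move to the root. Routing through a tree is a standard device (Jin et al., 2020). The transitions are as follows.

- At an internal node, action 1 moves left and every other action moves right.
- At a leaf, action 1 moves to the root.
- Every other leaf-action pair $j$ is *exploring* and has a set $Z_j$ of $k$ pockets. It moves to a uniform element of $Z_j$ with probability $p$ and otherwise stays.
- At a pocket, every action moves to the root with probability $1/\ell$ and otherwise stays.

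The tree and the reachable pockets form a closed communicating set. All other states are transient under every policy, so the MDP is weakly communicating.

Choose the sets $Z_j$ independently and uniformly. Fix an exploring pair $j$ whose expected number of queries $\bar n$ is smallest. Let $O$ be the set of pockets observed from $j$, let $U=Z_j\setminus O$, and let $Y$ be the set of the $k$ pockets outside $Z_j$.

Let $\Pi_j$ be the set of deterministic policies that use no exploring pair other than $j$. For a set $D$ of pockets, let $F(D)$ be the largest normalized occupancy of $D$ in the learned model, over all initial states and all policies in $\Pi_j$. The function $F$ is monotone in $D$ and is determined by the learner's output.

We test the learner on two rewards. It sees neither, so the joint law of $F$, $O$ and $Z_j$ is the same in both tests.

*Step 1: the model gives little weight to $Y$.* Let $r_1$ equal zero on the exploring pairs other than $j$, one on $Y$, and $1/2$ elsewhere. For $\gamma<1$, substitution into the Bellman equation shows that
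$$V^*=\frac\Gamma2+\frac{\mathbf 1_Y}{2(1-\gamma+\gamma/\ell)}.$$
Indeed, another exploring pair loses $1/2$ immediately and gains at most $p\ell/2\le1/2$ later. Thus $h^*=(\ell/2)\mathbf 1_Y$ has span at most $H$, and $v^*\le1/2+\ell/(2\Gamma)$, also when $\gamma=1$.

In the learned model, a policy in $\Pi_j$ has normalized value $1/2$ plus half its occupancy of $Y$. By (R1), with probability at least $1-\delta$,
$$F(Y)\le\ell/\Gamma+2\varepsilon\le3\ell/\tau.$$

*Step 2: the same holds for $U$.* Condition on all queries, all answers and the learner's randomness. This fixes $F$ and $O$. The likelihood depends on $Z_j$ only through the constraint $O\subseteq Z_j$, so $Z_j$ is uniform among the $k$-sets containing $O$.

Consequently, each of $U$ and $Y$ is a uniform subset of the unobserved pockets, of sizes $k-|O|$ and $k$ respectively. A uniform subset can be coupled to lie inside a larger uniform subset, and $F$ is monotone. Therefore
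$$\Pr\big(F(U)>3\ell/\tau\big)\le\Pr\big(F(Y)>3\ell/\tau\big)\le\delta.$$

*Step 3: a policy whose mistakes lie in $U$.* Let $a=\zeta\tau/(3\ell)\le1/3$. Let $r_2$ equal $1-a$ for action 2 at pockets and one elsewhere. For this reward, $v^*=\tilde v^*=1$ and $h^*=0$.

Let $\pi\in\Pi_j$ route from the root to the leaf of $j$ and play $j$ there. It plays action 2 on $U$, and action 1 at all other leaves and pockets. Its loss in the learned model is at most $aF(U)$. This is at most $\zeta$ whenever $F(U)\le3\ell/\tau$.

Start $\pi$ at the leaf of $j$ in the true MDP. Let $g,y,z$ be the normalized occupancies of that leaf, of $Z_j$, and of the internal nodes. When $\gamma=1$, use the stationary occupancies. The flow equations give
$$y=\gamma\big(pg+(1-1/\ell)y\big),\qquad z\le dy/\ell.$$
Since $(1-\gamma)/\gamma\le2/\ell$, we have $p\ell g/3\le y\le p\ell g$. Hence $y\le g$ and $z\le g$, so $g\ge1/3$ and $y\ge p\ell/9$.

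The pockets of $Z_j$ have equal occupancy. If $|O|\le k/2$, the true loss is therefore at least
$$\frac{ay}2\ge\frac{\zeta\tau p}{54}>\varepsilon.$$

*Step 4: counting samples.* Property (R2) fails for $r_2$ unless $F(U)>3\ell/\tau$ or $|O|>k/2$. Each query at $j$ returns a pocket with conditional probability $p$, so $\mathbb E|O|\le p\bar n$. Reliability, Step 2 and Markov's inequality give
$$1\le2\delta+\frac{2p\bar n}k.$$
Since $\delta\le1/4$,
$$\bar n\ge\frac k{4p}\ge\frac{S\tau\zeta}{1200\,\varepsilon}.$$
This proves (i). In case (ii) there are $2^d(A-1)\ge SA/16$ exploring pairs, and each receives at least $\bar n$ queries in expectation. This proves (ii).

**Part (iii).** Use the same tree, now with the largest $d$ such that $3\cdot2^d\le S$. Give every leaf its own partner state. Tree moves, returns to the root and moves from unused states have reward $1/2$.

Put $q=1/H$. An exploring pair has reward one and moves to the partner with probability $q$. The partner has reward zero and returns to its leaf with probability $q$. In both cases the process otherwise stays. Call this MDP $M_0$.

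Let $\theta=15\varepsilon\le1/3$. For each of the $J=2^d(A-1)\ge SA/12$ exploring pairs $j$, obtain $M_j$ by lowering the exit probability of $j$ to $q(1-\theta)$.

All these MDPs are weakly communicating, with optimal gain $1/2$ or $1/(2-\theta)\le3/5$. Any tree node can reach any other in at most $2\log_2S$ moves of reward $1/2$, and $\rho^*-1/2\le\theta/2$. By the optimality equation, the biases of tree nodes differ by at most $\theta\log_2S\le H/3$. The bias of every other state lies between $0$ and $\rho^*H$ below that of some tree node. Hence $\mathrm{sp}(h^*)\le H$.

Put $b=1-\gamma+\gamma q\in[\gamma q,3\gamma q]$. Repeating an exploring pair with exit probability $q'$ has normalized value $\nu(q')=b/(b+\gamma q')$ at its leaf. Since $\nu(q)\ge1/2$, tree moves do not improve on this value in $M_0$, so $\max_sv^*(s)=\nu(q)$ there. In $M_j$ the maximum is larger by at least
$$\nu(q(1-\theta))-\nu(q)\ge\frac{\theta b\gamma q}{(b+\gamma q)^2}\ge\frac{3\theta}{16}>2\varepsilon.$$
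Thus (R1) yields a single test that distinguishes $M_0$ from every $M_j$, with both error probabilities at most $\delta$.

One sample from the altered row has $\chi^2$-divergence $q\theta^2/(1-q)\le\chi:=2\theta^2/H$. Under $M_0$, the $J$ likelihood ratios are independent, with mean one and second moment at most $e^{n\chi}$. The uniform mixture of the alternatives therefore has $\chi^2$-divergence at most $e^{n\chi}/J$ from $M_0$. The test makes their total variation distance at least $1/2$, so this divergence is at least one. Hence $n\chi\ge\log J$.

The Bretagnolle–Huber inequality for a single alternative gives $2\delta\ge e^{-n\chi}/2$. Combining the two bounds,
$$2n\chi\ge\log\frac J{4\delta}\ge\log\frac{SA}{48\delta}.$$
Since $SA/\delta\ge128$, the right-hand side is at least a constant multiple of $L$. As $\chi=450\varepsilon^2/H$, we conclude that $n\ge cHL/\varepsilon^2$. ∎
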